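# Removing the Smoothness Term from the Sample Complexity of Stochastic Convex Optimization at a Polylogarithmic Price in Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The error bounds of accelerated stochastic gradient methods contain a noise term and further terms that grow with the smoothness and Lipschitz constants. These further terms are unavoidable when gradient evaluations are counted. We show that they can be removed when only samples are counted, even if the individual losses are non-convex. Suppose that the expected objective is convex and Lipschitz on a domain of radius $D$ in $\mathbb R^d$, and that the stochastic gradient has variance at most $\sigma^2$ at each point. Then $m\gtrsim\log d$ samples give error $O(\sigma D\log d/\sqrt m)$ with probability $3/4$. Under $\mu$-strong convexity, the error is $O(\sigma^2\log^2d/(\mu m))$. The algorithm reuses each sample exponentially many times, so the result is information-theoretic. We also show that a logarithmic dependence on $d$ is necessary. For smooth objectives with small noise, this determines the sample complexity up to constant factors in every dimension.

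## 1 Introduction

Many learning problems take the form

$$\min_{x\in X}\ \phi(x)\equiv\mathbb E[F(x,\xi)]+\psi(x),\tag{1}$$

where $F$ is a loss, $\psi$ is a convex regularizer, and the distribution of $\xi$ is known only through $m$ independent samples. Stochastic approximation spends one sample on one gradient. It needs the expected loss $f=\mathbb E F$ to be convex, but asks nothing of an individual loss beyond a bound $\sigma^2$ on the variance of its gradient.

Lan's AC-SA method [2] attains the expected error

$$O\Big(\frac{LD^2}{m^2}+\frac{(M+\sigma)D}{\sqrt m}\Big),\tag{2}$$

where $D$ is the radius of $X$, and $L$ and $M$ measure the smooth and non-smooth parts of the objective. The SAGE algorithm of Hu, Kwok and Pan [1] handles $\psi$ by a proximal step, and has the rate $O((L+\mu)D^2/m^2+\sigma^2/(\mu m))$ for $\mu$-strongly convex objectives. In high dimension, (2) is optimal as a function of the number of gradient evaluations [3, 4].

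However, a learner can keep its samples and evaluate them as often as it likes. Is the dependence on $L$ and $M$ then still a cost in data? When every $F(\cdot,\xi)$ is convex, regularized empirical risk minimization is stable [6], and Foster et al. [5] used this estimator to obtain sample bounds that are only polylogarithmic in $L$. They also asked whether convexity of the individual losses can be dropped.

Without that assumption, the available tools cost a power of $d$. Uniform convergence can require a sample size linear in $d$ [7]. Protecting the samples by added noise, as in adaptive data analysis and private optimization, costs a factor of order $\sqrt d$ on a Euclidean ball [8, 9, 10]. Recent studies of sample reuse in federated and non-convex optimization [11, 12] address communication and query costs.

In this paper, we show that a polylogarithmic price suffices. For convex Lipschitz objectives with bounded gradient variance, the proposed algorithm, RELIST (REuse of samples through LISTs), reaches error $\epsilon$ with probability $3/4$ from

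$$O\Big(\log(2d)+\frac{\sigma^2D^2}{\epsilon^2}\log^2(2d)\Big)\tag{3}$$

samples, whatever the values of $L$ and $M$. For example, let $D=1$, $\sigma=\epsilon$ and $d=\mathrm{poly}(1/\epsilon)$. Then (2) asks for $\epsilon^{-1/2}$ samples on smooth problems and $\epsilon^{-2}$ on non-smooth ones, while (3) asks for $\log^2(1/\epsilon)$. We obtain analogous bounds for strongly convex objectives and for making the gradient small. The saving is in data only, as the running time is exponential in $d$.

We also prove that the dimension cannot be removed. For smooth objectives with $L=D=1$, small $\epsilon$ and $0<\sigma\le\epsilon^2$, the sample complexity is

$$\Theta\Big(\min\Big\{\frac1{\sqrt\epsilon},\ 1+\frac{\log d}{\log(1/\sigma)}\Big\}\Big).$$

In this regime, one-pass acceleration is therefore sample-optimal only in exponentially large dimension.

## 2 Setting and Mathematical Background

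Let $X\subset\mathbb R^d$ be a compact convex set contained in $\{\|x\|\le D\}$, and write $\phi^*=\min_X\phi$. Let $G(x,\xi)$ be $\nabla_xF(x,\xi)$ plus a fixed subgradient of $\psi$ at $x$. We assume that $G$ is measurable, and that $g(x)=\mathbb E\,G(x,\xi)$ satisfies, for all $x,y\in X$,

$$\phi(y)\ge\phi(x)+\langle g(x),y-x\rangle+\frac\mu2\|y-x\|^2,\tag{4}$$

$$\mathbb E\|G(x,\xi)-g(x)\|^2\le\sigma^2,\qquad\|g(x)\|\le M.\tag{5}$$

The constants $\mu\ge0$, $\sigma>0$ and $M<\infty$ are known. It follows that $0\le\phi-\phi^*\le2MD$ on $X$. The algorithm uses nothing about $G$ except (4) and (5).

**(Sample complexity)** A learner knows $F$, $\psi$ and $X$, and maps $m$ independent samples to a point $\hat x\in X$, possibly at random. The sample complexity of a class of problems is the least $m$ for which some learner achieves $\phi(\hat x)-\phi^*\le\epsilon$ with probability at least $3/4$ on each of them. This is the global oracle model of [5].

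**(Soft minimum)** For a finite list $S$ of points in $X$ and $\lambda>0$, define

$$\Phi_\lambda(S)=-\frac1\lambda\ln\Big(\frac1{|S|}\sum_{y\in S}e^{-\lambda\phi(y)}\Big).$$

For large $\lambda$, this is close to the best value in the list. For small $\lambda$, it is close to the average value.

**Lemma 1** (Donsker–Varadhan; see [13]). *For probability measures $P,Q$, a bounded measurable function $V$ and $\lambda>0$,*

$$-\lambda^{-1}\ln\mathbb E_Q\,e^{-\lambda V}\le\mathbb E_PV+\lambda^{-1}\mathrm{KL}(P\|Q).$$

**Lemma 2** [14]. *Let (4) hold with $\mu>0$. Suppose that $z_t$ has conditional mean $g(x_t)$ and $\mathbb E\|z_t\|^2\le\Gamma^2$. Starting from any $x_1\in X$, set*

$$x_{t+1}=\mathrm{Proj}_X\Big(x_t-\frac{2z_t}{\mu(t+1)}\Big),\qquad\bar x=\frac2{N(N+1)}\sum_{t=1}^Nt\,x_t.\tag{6}$$

*Then $\mathbb E\phi(\bar x)-\phi^*\le2\Gamma^2/(\mu(N+1))$.*

## 3 Sample Reuse for Stochastic Optimization

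Assume first that $\mu>0$. The difficulty with reuse is that (5) applies only at points chosen independently of $\xi$. After a single step, the iterate depends on the sample, whose gradient there may be arbitrarily wrong.

Adding Gaussian noise to the gradients hides this dependence, but enough noise to hide all of it costs a power of $d$. Algorithm 1 adds much less. Each run then has only an exponentially small chance of behaving as if it had the true gradients, so we make many runs and list their outputs. The next batch of samples optimizes over the convex hull of that list. Over this hull, the cost of noise is governed by the rarity of good points in the list, and no longer by $d$. More noise can thus be afforded, and good points become less rare at every stage.

---

**Algorithm 1** RELIST (REuse of samples through LISTs).

**Input:** $J$ batches of $b$ samples, positive numbers $\lambda_0,\dots,\lambda_J$, and integers $N,K$.

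**For** $j=1,\dots,J$:

1. Let $\hat G_j(x)$ be the average of $G(x,\xi)$ over batch $j$, and put $\lambda=\lambda_{j-1}$.
2. Make $K$ independent runs of $N$ steps. Step $t$ of a run computes
$$z_t=\hat G_j(x_t)+\zeta_t,\qquad\zeta_t\sim\mathcal N\big(0,(N\mu/\lambda)I\big).\tag{7}$$
   - If $j=1$, the run follows (6) from a fixed $x_1\in X$.
   - If $j>1$, the run starts from the uniform distribution $w_1$ on $S_{j-1}$ and uses
$$x_t=\sum_yw_t(y)\,y,\qquad\ell_t(y)=\langle z_t,y-x_t\rangle+\frac\mu2\|y-x_t\|^2,$$
$$w_{t+1}(y)\propto w_t(y)\,e^{-\lambda\ell_t(y)/N},\qquad\bar x=\frac1N\sum_{t=1}^Nx_t.$$
3. Let $S_j$ be the list of the $K$ outputs $\bar x$.

**Output** a uniformly random element $\hat x$ of $S_J$.

---

The inner loop is exponential weights with a quadratic surrogate loss, as in [15]. Its noise is matched to the curvature in the manner of stochastic localization [16]. Comparing noisy trajectories through their relative entropy is a familiar device in generalization bounds [17], and [10] exploits the fact that noise is cheap on sets of small Gaussian width. The new step is to feed the outputs of one stage into the next, so that the dimension is paid for only through the number of stages.

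### 3.1 Convergence Analysis

Call a run *ideal* if $\hat G_j$ in (7) is replaced by $g$. Ideal runs occur only in the analysis. We first show that they lose almost nothing against the soft minimum.

**Lemma 3.** *Let $j>1$ and $\lambda=\lambda_{j-1}$, and fix $S=S_{j-1}$. An ideal run satisfies*

$$\mathbb E\phi(\bar x)\le\Phi_\lambda(S)+\frac{\lambda M^2D^2}{2N}.$$

*Proof.* Let $Z_t=\sum_yw_t(y)e^{-\lambda\ell_t(y)/N}$. Conditionally on the past,

$$\mathbb E\,e^{-(\lambda/N)\langle\zeta_t,y-x_t\rangle}=e^{\lambda\mu\|y-x_t\|^2/(2N)},$$

which exactly cancels the quadratic part of $\ell_t$. Hence

$$\mathbb E[Z_t\mid\text{past}]=\sum_yw_t(y)e^{-(\lambda/N)\langle g(x_t),y-x_t\rangle}\le e^{\lambda^2M^2D^2/(2N^2)}.$$

The inequality is Hoeffding's lemma: under $w_t$, the variable $\langle g(x_t),y-x_t\rangle$ has mean zero and lies in an interval of length $2MD$. By Jensen's inequality,

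$$\mathbb E\sum_t\ln Z_t\le\frac{\lambda^2M^2D^2}{2N}.\tag{8}$$

On the other hand, $\prod_tZ_t=|S|^{-1}\sum_y\exp(-\frac\lambda N\sum_t\ell_t(y))$, and (4) gives

$$\ell_t(y)\le\phi(y)-\phi(x_t)+\langle\zeta_t,y-x_t\rangle.$$

Let $\bar y$ be the mean of the distribution on $S$ proportional to $e^{-\lambda\phi(y)}$. Applying Jensen's inequality under this distribution, we obtain

$$\sum_t\ln Z_t\ge\frac\lambda N\sum_t\phi(x_t)-\lambda\Phi_\lambda(S)-\frac\lambda N\sum_t\langle\zeta_t,\bar y-x_t\rangle.$$

The last sum has mean zero, because $\bar y$ is fixed and $\zeta_t$ is independent of $x_t$. Combining this with (8) and the convexity of $\phi$ proves the lemma. $\square$

Next, we pass from ideal runs to real ones. Define

$$r_1=\frac{2M^2}{\mu N}+\frac{e^{2\lambda_1MD}}{\lambda_1\sqrt K},\qquad r_j=\frac{\lambda_{j-1}M^2D^2}{2N}+\frac{e^{2\lambda_jMD}}{\lambda_j\sqrt K}\quad(j>1).$$

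These terms can be made arbitrarily small by increasing $N$ and $K$, which uses no additional samples.

**Proposition 1.** *Put $a_0=2d/\lambda_0$ and $a_j=\mathbb E\,\Phi_{\lambda_j}(S_j)-\phi^*$ for $j\ge1$. Then*

$$a_j\le a_{j-1}+\frac{\lambda_{j-1}}{\lambda_j}\cdot\frac{\sigma^2}{2\mu b}+r_j.\tag{9}$$

*Proof.* Condition on everything before stage $j$. Let $P$ be the law of $(z_1,\dots,z_N)$ in an ideal run, and let $Q$ be its law in a real run given batch $j$. In both runs, $x_t$ is the same function of $z_1,\dots,z_{t-1}$. The chain rule for relative entropy gives

$$\mathrm{KL}(P\|Q)=\frac{\lambda_{j-1}}{2N\mu}\sum_{t=1}^N\mathbb E_P\|\hat G_j(x_t)-g(x_t)\|^2.$$

The measure $P$ does not depend on batch $j$. Therefore (5) applies at the points $x_t$ in this formula, and Tonelli's theorem yields

$$\mathbb E_{\text{batch }j}\,\mathrm{KL}(P\|Q)\le\frac{\lambda_{j-1}\sigma^2}{2\mu b}.\tag{10}$$

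Let $q=\mathbb E_Q\,e^{-\lambda_j(\phi(\bar x)-\phi^*)}$, and let $\hat q$ be the corresponding average over the $K$ runs. Both lie in $[e^{-2\lambda_jMD},1]$, and $\mathbb E|\hat q-q|\le K^{-1/2}$. Thus $\mathbb E|\ln\hat q-\ln q|\le e^{2\lambda_jMD}K^{-1/2}$.

Since $\Phi_{\lambda_j}(S_j)-\phi^*=-\lambda_j^{-1}\ln\hat q$, Lemma 1 and (10) imply

$$\mathbb E\,\Phi_{\lambda_j}(S_j)\le\mathbb E_P\phi(\bar x)+\frac{\lambda_{j-1}}{\lambda_j}\cdot\frac{\sigma^2}{2\mu b}+\frac{e^{2\lambda_jMD}}{\lambda_j\sqrt K}.$$

For $j>1$, apply Lemma 3 and remove the conditioning. For $j=1$, apply Lemma 2 with $\Gamma^2=M^2+N\mu d/\lambda_0$. $\square$

Thus, dividing $\lambda$ by a constant costs one batch and an error of order $\sigma^2/(\mu b)$. It remains to bring $\lambda$ from about $d/\epsilon$ down to about $1/\epsilon$.

**Theorem 1.** *Assume (4) and (5) with $\mu>0$. Let $m=Jb$ and $B\ge1$, and set*

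$$\rho=(4dB)^{1/J},\qquad\epsilon_0=\frac{\rho J^2\sigma^2}{\mu m},\qquad\lambda_j=\frac{4d}{\epsilon_0\rho^j}.$$

*Choose $N$ and $K$ so that $\sum_jr_j\le\epsilon_0/4$. Then the output of Algorithm 1 satisfies*

$$\mathbb E\min\{\phi(\hat x)-\phi^*,\,B\epsilon_0\}\le2\epsilon_0.\tag{11}$$

*In particular, for $B=8$, with probability at least $3/4$,*

$$\phi(\hat x)-\phi^*\le8J^2(32d)^{1/J}\frac{\sigma^2}{\mu m}.\tag{12}$$

*Proof.* Summing (9) gives $a_J\le\epsilon_0/2+\epsilon_0/2+\epsilon_0/4$. Write $\lambda=\lambda_J=1/(B\epsilon_0)$. As $\hat x$ is uniform on $S_J$,

$$\mathbb E\big[1-e^{-\lambda(\phi(\hat x)-\phi^*)}\big]=\mathbb E\big[1-e^{-\lambda(\Phi_\lambda(S_J)-\phi^*)}\big]\le\lambda a_J\le\tfrac54\lambda\epsilon_0.$$

Now (11) follows from $1-e^{-u}\ge(1-e^{-1})\min\{u,1\}$ for $u\ge0$, and (12) from Markov's inequality. $\square$

**Theorem 2.** *Assume (4) and (5) with $\mu=0$, and let $m=Jb$. Algorithm 1, applied to a regularized objective, returns $\hat x$ such that, with probability at least $3/4$,*

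$$\phi(\hat x)-\phi^*\le4J(32d)^{1/(2J)}\frac{\sigma D}{\sqrt m}.\tag{13}$$

*Proof.* Apply (12) to $\phi(x)+\frac\nu2\|x\|^2$, which satisfies (4) and (5) with constants $\nu$, $\sigma$ and $M+\nu D$. The error for $\phi$ is at most $8J^2(32d)^{1/J}\sigma^2/(\nu m)+\nu D^2/2$. Minimize over $\nu>0$. $\square$

With $J=\lceil\ln(32d)\rceil$, the bounds (12) and (13) are at most

$$\frac{22J^2\sigma^2}{\mu m}\qquad\text{and}\qquad\frac{7J\sigma D}{\sqrt m},$$

respectively. The second of these gives (3).

### 3.2 Remarks

The noise term cannot be improved beyond the factor $J$. Take $F(x,\xi)=\xi x$ on $[-D,D]$, with $\xi\sim\mathcal N(\pm\sigma/(4\sqrt m),\sigma^2)$. By Pinsker's inequality, the two laws of $m$ samples are within total variation $1/4$. For one of them, any learner therefore has error at least $\sigma D/(4\sqrt m)$ with probability at least $3/8$. In particular, RELIST improves on (2) only when the terms in $L$ or $M$ dominate.

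The confidence in Theorem 2 can be raised to $1-\delta$ at a factor $O(\log(1/\delta))$ in (3). Compute $O(\log(1/\delta))$ independent outputs $x^1,x^2,\dots$. For a fresh sample,

$$\int_0^1\langle G(x^1+s(x^i-x^1),\xi),\,x^i-x^1\rangle\,ds$$

is an unbiased estimate of $\phi(x^i)-\phi(x^1)$ with variance at most $4\sigma^2D^2$. Median-of-means estimates then select an output within $\epsilon$ of the best.

To bound the expected error without truncation, take $B\ge2MD\mu m/\sigma^2$ in (11). The constant $M$ then enters through $J=\lceil\ln(4dB)\rceil$.

### 3.3 Making the Gradient Small

Theorem 1 can replace empirical risk minimization in the recursive regularization scheme of [18, 5]. This removes the assumption of convex individual losses from the sample bound of [5], at the price of logarithmic factors.

**Corollary 1.** *Let $f$ be convex on $\mathbb R^d$, with an $L$-Lipschitz gradient and a minimizer of norm at most $D$. Suppose that the stochastic gradient is unbiased, with variance at most $\sigma^2$ at every point. For $0<\epsilon\le LD$, put $T=\lceil\log_2(2LD/\epsilon)\rceil$ and $J=\lceil\ln(32d)\rceil$. Then*

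$$O\big(T\log(2T)\,(J+J^2T^2\sigma^2/\epsilon^2)\big)$$

*samples suffice to find $x$ with $\|\nabla f(x)\|\le\epsilon$ with probability at least $3/4$.*

*Proof.* Let $\mu_i=2^i\epsilon/(2D)$, $r=\epsilon/(4T)$, $x_0=0$ and $f_0=f$. Define $f_{i+1}=f_i+\frac{\mu_i}2\|\cdot-x_i\|^2$. Let $x_i^*$ minimize $f_i$ over $\mathbb R^d$, with $\|x_0^*\|\le D$. For $i=1,\dots,T$, we compute $x_i$ with $\|x_i-x_i^*\|\le r/\mu_i$, as described below.

By firm nonexpansiveness of the proximal map, both $\|x_{i+1}^*-x_i^*\|$ and $\|x_{i+1}^*-x_i\|$ are at most $\|x_i-x_i^*\|$. Consequently, $\|x_i^*\|\le D+r/\mu_0\le2D$ as long as the earlier computations succeeded. Also, $\|x_T^*-x_i\|\le2r/\mu_i$ for $1\le i<T$. Since $\nabla f(x_T^*)=-\sum_{i<T}\mu_i(x_T^*-x_i)$ and $\mu_T\ge L$,

$$\|\nabla f(x_T)\|\le\mu_0D+r+2(T-1)r+r=\epsilon.$$

To compute $x_i$, apply (12) to the $\mu_{i-1}$-strongly convex function $f_i$ on the ball of radius $2D$. With $O(J+J^2\sigma^2/r^2)$ fresh samples, the output is within $r/(3\mu_i)$ of $x_i^*$ with probability at least $3/4$. Repeat this $O(\log(2T))$ times, and select an output within $2r/(3\mu_i)$ of more than half of the outputs. It has the required accuracy except with probability $1/(4T)$. A union bound finishes the proof. $\square$

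## 4 Necessity of the Logarithm

We now show that in exponentially large dimension, no learner improves on the first term of (2), however small the positive noise level. Let $\mathcal C(L,D,\sigma,d)$ be the class of problems with the following properties:

- $X$ is the ball of radius $D$ in $\mathbb R^d$, and $\psi=0$.
- The losses are differentiable, and $f$ is convex with an $L$-Lipschitz gradient.
- Condition (5) holds with $M=LD$.

Below, $c$ and $C$ denote positive absolute constants.

**Theorem 3.** *Let $m\ge1$, $\sigma>0$ and $d\ge(2m+mLD/\sigma)^{Cm}$. For every learner using $m$ samples, there is a problem in $\mathcal C(L,D,\sigma,d)$ on which $\phi(\hat x)-\phi^*\ge cLD^2/m^2$ with probability at least $3/4$.*

This concerns bounded variance. It makes no claim under an almost sure bound of $\sigma$ on the noise, which is the form of the assumption in Proposition 1 of [1].

The objective will be Nesterov's chain [4], with flattened links as in [19]. Its hidden directions encode a random string at finer and finer resolutions, using coordinate sampling as in [20]. A sample reveals most of the string, in the pattern of replicated secret sharing [21], so that any $m$ samples miss a common symbol.

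### 4.1 Hidden Directions

Let $s=\min\{1,\sigma/(LD)\}$ and $k=23m+1$. For a large absolute constant $C_1\ge96$, put

$$W=\lceil C_1k/s\rceil,\qquad P=W^{23},\qquad p=W^{-22},\qquad n=P^m.$$

The hidden string $\theta$ has $n$ symbols from $[W]$, indexed by the tuples in $[P]^m$. For $a\in[P]$, let $E_a$ be the set of tuples in which $a$ appears.

An *ordinary sample* consists of a uniform $a\in[P]$ and the symbols of $\theta$ outside $E_a$. Let $\Theta_a$ be the set of strings consistent with it. We have $|E_a|\le pn$, and each fixed tuple lies in $E_a$ with probability at most $m/P\le p$.

Let $\alpha(\theta,\theta')$ be the fraction of symbols on which two strings agree, and set $\kappa_t=\alpha^{W^t}$ for $t\ge0$. There are unit vectors $u_t^\theta\in\mathbb R^{d'}$, with $d'=O(np^{-2}\ln W)$, such that

$$|\langle u_t^\theta,u_t^{\theta'}\rangle-\kappa_t(\theta,\theta')|\le p\qquad\text{for all }\theta,\theta'\text{ and }1\le t\le k.\tag{14}$$

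To see this, generate each coordinate independently. Draw $W^t$ indices uniformly with replacement, and assign an independent random value $\pm1/\sqrt{d'}$ to each possible restriction of a string to those indices. The inner product has mean $\kappa_t$. Hoeffding's inequality and a union bound over $kW^{2n}$ events give (14).

**Lemma 4.** *Fix $\theta$, $t$ and $x\in\mathbb R^{d'}$. Then*

$$\mathbb E_a\max_{\theta'\in\Theta_a}\big|\langle x,\,u_t^{\theta'}-\kappa_t(\theta,\theta')u_t^\theta\rangle\big|\le2\sqrt{7p}\,\|x\|.$$

*Proof.* Choose any $\theta^a\in\Theta_a$ for each $a$, and put $v_a=u_t^{\theta^a}-\kappa_t(\theta,\theta^a)u_t^\theta$. By (14),

$$\langle v_a,v_{a'}\rangle\le I_{aa'}+3p,\qquad I_{aa'}=\kappa_t(\theta^a,\theta^{a'})-\kappa_t(\theta,\theta^a)\kappa_t(\theta,\theta^{a'}).$$

Let $\delta_a$ be the fraction of symbols where $\theta^a$ differs from $\theta$. Let $o$ be the fraction where both $\theta^a$ and $\theta^{a'}$ differ from $\theta$. Then

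$$\alpha(\theta^a,\theta^{a'})\le(1-\delta_a)(1-\delta_{a'})+2o.\tag{15}$$

If $\delta_a=0$, then $I_{aa'}=0$. Otherwise, we claim that $I_{aa'}\le4o/\delta_a$. This is trivial if $o>\delta_a/4$. If $o\le\delta_a/4$, the right side of (15) is at most $1-\delta_a/2$. With $T=W^t$, the mean value theorem then gives

$$I_{aa'}\le2oT(1-\delta_a/2)^{T-1}\le4o/\delta_a,$$

where we used $Tu(1-u)^{T-1}\le1$ on $[0,1]$.

Since $\mathbb E_{a'}o\le p\delta_a$, it follows that $\|\mathbb E_av_a\|^2\le7p$. Apply this once with the strings that maximize $\langle x,v_a\rangle$, and once with those that maximize $-\langle x,v_a\rangle$. Both maxima are nonnegative, because $\theta\in\Theta_a$, so their sum bounds the maximum in the lemma. $\square$

### 4.2 The Losses

Put $R=\sqrt k$ and $\gamma=1/(16k)$. For $x=(x_1,\dots,x_k)\in\mathbb R^{kd'}$, define $y^\theta(x)=(\langle x_t,u_t^\theta\rangle)_{t=1}^k$. With the convention $y_0=1$, let

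$$h(y)=\frac12\sum_{t=1}^k(|y_{t-1}-y_t|-4\gamma)_+^2,\qquad U(y)=\frac12\sum_{t=1}^k(|y_t|-\gamma)_+^2.$$

Both functions are convex. Their gradients are respectively $4$- and $1$-Lipschitz, and have norm at most $12R$ when $\|y\|\le2R$.

The target is $f_\theta(x)=h(y^\theta(x))$. An ordinary sample is assigned the loss

$$F_a(x)=\max_{\theta'\in\Theta_a}(h+\Lambda U)(y^{\theta'}(x))-\max_{\theta'\in\Theta_a}\Lambda U(y^{\theta'}(x)),\tag{16}$$

where $\Lambda=C_0k^3W$ for a large absolute constant $C_0$. This loss is determined by the sample alone.

**Proposition 2.** *For almost every $x$ with $\|x\|\le2R$,*

$$\mathbb E_a\|\nabla F_a(x)-\nabla f_\theta(x)\|^2\le Ck^8W^{-9}.$$

*Proof.* Fix $x$, $a$ and $\theta'\in\Theta_a$. Write $y=y^\theta(x)$, $y'=y^{\theta'}(x)$, $\kappa_t=\kappa_t(\theta,\theta')$ and $\tilde y_t=\kappa_ty_t$. Let $e$ be the maximum of $\|y'-\tilde y\|$ over $\theta'\in\Theta_a$. Then $e\le4R$, and Lemma 4 gives $\mathbb E_ae\le Ck\sqrt p$.

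Put $\Delta=U(y)-U(\tilde y)$. From $(|\tilde y_t|-\gamma)_+\le\kappa_t(|y_t|-\gamma)_+$, we obtain

$$\sum_t(1-\kappa_t)(|y_t|-\gamma)_+^2\le2\Delta,\qquad\|\nabla U(y)-\nabla U(\tilde y)\|^2\le2\Delta.\tag{17}$$

Let $\tau\in\{0,\dots,k\}$ be the last index with $|y_\tau|>2\gamma$. If $\tau\ge1$, then (17) gives $1-\kappa_\tau\le2\Delta/\gamma^2$. If $\tau=0$, then $1-\kappa_\tau\le p$. Hence

$$1-\kappa_t\le\beta\equiv\min\{1,\,W(2\Delta/\gamma^2+p)\}\qquad(t\le\tau+1).$$

The terms of $h$ with index above $\tau+1$ vanish, together with their gradients, at both $y$ and $\tilde y$. The remaining terms involve only coordinates up to $\tau+1$. Therefore

$$|h(\tilde y)-h(y)|\le CR^2\beta,\qquad\|\nabla h(\tilde y)-\nabla h(y)\|\le CR\beta,\tag{18}$$

and $\partial_th(y)=0$ for $t>\tau+1$.

Now let $\theta'$ attain either maximum in (16). Comparing it with $\theta\in\Theta_a$ and using (18) gives

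$$\Lambda\Delta\le C\Lambda Re+CR^2\beta.$$

Since $R^2W/\gamma^2=256k^3W$, a large enough $C_0$ absorbs the part of $\beta$ that contains $\Delta$. Thus

$$\Delta\le C(Re+p).\tag{19}$$

For $V\in\{h,U\}$, the gradients in $x$ of $V(y^{\theta'}(x))$ and $V(y^\theta(x))$ differ in norm by at most

$$\|\nabla V(y')-\nabla V(y)\|+\Big(\sum_t(\partial_tV(y))^2\,\|u_t^{\theta'}-u_t^\theta\|^2\Big)^{1/2}.$$

By (14), $\|u_t^{\theta'}-u_t^\theta\|^2\le2(1-\kappa_t)+2p$. Using (17) and (18), the last display is at most $C(e+\sqrt\Delta+R\sqrt p)$ for $V=U$, and at most $C(e+R\sqrt\beta)$ for $V=h$.

For almost every $x$, both maxima in (16) are differentiable for all $a$, and their gradients are those of the maximizing terms. By (19) and $R^2\beta\le C\Lambda(\Delta+p)$,

$$\|\nabla F_a(x)-\nabla f_\theta(x)\|^2\le C\Lambda^2(Re+R^2p).$$

Taking expectations and substituting $\sqrt p=W^{-11}$ completes the proof. $\square$

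*Proof of Theorem 3.* Convolve $F_a$ and $f_\theta$ with a smooth symmetric probability density supported in the ball of radius $\gamma$. Denote the results by $\bar F_a$ and $\bar f_\theta$. By Jensen's inequality, Proposition 2 holds for these functions at every $\|x\|\le R$. Moreover, $\bar f_\theta$ is convex and $\bar f_\theta\ge f_\theta$. It vanishes at $(u_1^\theta,\dots,u_k^\theta)$, which has norm $R$.

To remove the remaining bias, let a sample be ordinary with probability $1-1/(8m)$. Otherwise, let it reveal $\theta$ and carry the loss

$$\bar f_\theta+(8m-1)(\bar f_\theta-\mathbb E_a\bar F_a).$$

The expected loss is now exactly $\bar f_\theta$. On the ball of radius $R$, the gradient variance is at most $Cmk^8W^{-9}$, which is at most $s^2$ when $C_1$ is large.

Draw $\theta$ uniformly. With probability at least $7/8$, all $m$ samples are ordinary, with labels $a_1,\dots,a_m$. None of them reveals the symbol indexed by $(a_1,\dots,a_m)$. Condition on the labels, all other symbols, and the learner's randomness. Then $\hat x$ is fixed, while $\theta$ is uniform over $W$ strings.

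By (14) and $W^k=nW$, the corresponding vectors $u_k^\theta$ have pairwise inner products at most $e^{-W}+p\le2/W$ in absolute value. Their Gram matrix has norm at most $3$. Hence

$$\mathbb E\big[y_k^\theta(\hat x)^2\big]\le3R^2/W\le1/32.$$

By Markov's inequality, $|y_k^\theta(\hat x)|\le1/2$ with overall probability at least $3/4$. The same therefore holds for some fixed $\theta$. On this event, $\sum_t|y_{t-1}-y_t|\ge1/2$, and convexity gives

$$\bar f_\theta(\hat x)\ge\frac k2\Big(\frac1{2k}-4\gamma\Big)^2=\frac1{32k}.$$

Finally, replace each loss $F(x,\xi)$ by $\frac{LD^2}{12k}F(Rx/D,\xi)$. The resulting problem belongs to $\mathcal C(L,D,\sigma,kd')$, and the error is at least $LD^2/(384k^2)$. Its dimension is $kd'\le(2m+mLD/\sigma)^{Cm}$. Larger dimensions are covered by adding unused coordinates. $\square$

**Corollary 2.** *For $\epsilon$ below an absolute constant, $0<\sigma\le\epsilon^2$ and every $d\ge1$, the sample complexity of $\mathcal C(1,1,\sigma,d)$ is*

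$$\Theta\Big(\min\Big\{\frac1{\sqrt\epsilon},\ 1+\frac{\ln d}{\ln(1/\sigma)}\Big\}\Big).$$

*Proof.* The smooth case of (2) and Markov's inequality give the upper bound $O(\epsilon^{-1/2})$. Next, take $b=1$ and $m=J=\lceil2\ln(32d)/\ln(1/\sigma)\rceil$ in Theorem 2. If $m\le\epsilon^{-1/2}$, the error is at most $4\sqrt m\,\sigma^{3/4}\le4\epsilon^{5/4}\le\epsilon$.

For the lower bound, let $1\le m\le c\min\{\epsilon^{-1/2},\ln d/\ln(1/\sigma)\}$ with $c$ small. Then $2m+m/\sigma\le\sigma^{-2}$, so Theorem 3 applies and gives an error above $\epsilon$. At least one sample is always needed, as the objectives $\pm x_1$ show. $\square$

## 5 Conclusion

For a convex Lipschitz objective with bounded gradient variance, the smoothness and Lipschitz terms of accelerated stochastic methods can be removed from the sample complexity. The individual losses need not be convex. The price is a factor of $\log^2d$ in the noise term, an additive $\log d$, and exponential computation. For smooth problems with small noise, the dependence on $d$ is determined up to constants. Two questions remain open here: whether the factor $\log^2d$ can be removed when the noise is large, and how much of the gain is available in polynomial time.
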